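# Polynomial-Depth QAOA Attains the Computational Threshold Exponent in the Spiked Tensor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spiked $q$-tensor model can be solved in classical polynomial time at signal-to-noise ratio $\lambda_n\asymp n^{(q-2)/4}$, whereas power iteration needs about $n^{(q-2)/2}$. Zhou, Basso and Mei found that the quantum approximate optimization algorithm (QAOA) behaves like power iteration at constant depth, and left polynomial depth open. We prove that for every $q\ge3$ and $\varepsilon>0$, the standard $n$-qubit QAOA of polynomial depth attains overlap $1-o(1)$ with the signal once $\lambda_n\ge n^{(q-2)/4+\varepsilon}$. The angles are independent of the instance, and no unfolding, ancilla or post-processing is used. We also prove that polynomial depth is necessary when $\lambda_n\le n^{(q-2)/2-\varepsilon}$, for instance-independent angles of any size. The successful schedule makes the state climb a ladder formed by the top eigenvectors of Kikuchi-type matrices.

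## 1 Introduction

Fix $q\ge 3$. An instance of the spiked tensor model is
$$\mathbf Y=\lambda_n n^{-q/2}\,\mathbf u^{\otimes q}+n^{-1/2}\,\mathbf W,$$
with $\mathbf u$ uniform on $\{\pm1\}^n$ and $\mathbf W$ an independent array of i.i.d. standard Gaussians. An estimator $\mathbf z\in\{\pm1\}^n$ has overlap $\mathcal R=\mathbf z^\top\mathbf u/n$. It achieves *weak recovery* if $\liminf\mathbb E\mathcal R^2>0$, and *strong recovery* if $\mathbb E\mathcal R^2\to1$.

The problem has three scales. Weak recovery is statistically possible at constant $\lambda_n$. Known polynomial-time algorithms need $\lambda_n\gtrsim n^{(q-2)/4}$. Plain iterative methods on the likelihood, such as power iteration, work from about $n^{(q-2)/2}$.

The QAOA [FGG14] is a quantum method that also sees the data only through the objective. Here the objective is the log-likelihood $C(\mathbf z)=\langle\mathbf Y,\mathbf z^{\otimes q}\rangle/n^{(q-2)/2}$. With $B=\sum_jX_j$ and $|s\rangle=|+\rangle^{\otimes n}$, the $p$-step QAOA measures
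$$|\boldsymbol\gamma,\boldsymbol\beta\rangle=e^{-i\beta_pB}e^{-i\gamma_pC}\cdots e^{-i\beta_1B}e^{-i\gamma_1C}|s\rangle$$
in the computational basis.

Zhou, Basso and Mei [ZBM24] asked how the QAOA with polynomially many steps compares with the threshold $n^{(q-2)/4}$. Their own analysis concerns fixed $p$. It is rigorous for $p=1$ and heuristic beyond, and it gives the thresholds of power iteration, whose exponents decrease to $(q-2)/2$. To approach $(q-2)/4$ they proposed, heuristically and for even $q$, to run the QAOA on an unfolded objective with $n^{q/2}$ qubits and then compute a singular vector classically.

**Our contribution.** We show that the original circuit suffices. At polynomial depth it achieves strong recovery at every exponent above $(q-2)/4$, for both parities of $q$ (Theorem 1). At depth $n^{o(1)}$ it fails at every exponent below $(q-2)/2$ (Theorem 2). So the QAOA passes the power-iteration barrier exactly when its depth becomes polynomial, and it then matches the best exponent known for any efficient algorithm, classical or quantum. We know of no earlier guarantee for this circuit with polynomial depth and an exponent below $(q-2)/2$.

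## 2 Background and related work

### 2.1 Spiked tensor model and prior algorithms

**Classical algorithms.** The model is due to [RM14]. Unfolding, sum-of-squares and Kikuchi matrices all reach $n^{(q-2)/4}$ [RM14, HSS15, WEM19, KX25], and there is conditional evidence of hardness below it [BB20]. The scale $n^{(q-2)/2}$ for power iteration and Langevin dynamics is studied in [WZ24, BGJ20]. Das and Schramm [DS26] recently brought Glauber and Langevin dynamics down to $n^{(q-2)/4}$ by storing a time average and restarting from it. Khoury [Kho27] found the optimal averaging time and classical query complexity for $q=3$.

**Quantum algorithms.** Hastings [Has20] gave a quartic speedup for a bosonic spectral method; see also [SOKB24, Has26]. These algorithms use guiding states, phase estimation and classical rounding. The Hamiltonians of [WEM19, Has20] are the starting point of our construction.

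### 2.2 Quantum approximate optimization algorithm

Much of the theory for dense random objectives sends $n\to\infty$ before $p$ grows [BGMZ22, BKS+26]. This includes a recent preprint proving optimality for the Sherrington–Kirkpatrick model [Ope26]. Theorem 2 shows that this order of limits cannot detect the effect studied here. Exact solutions are known for symmetric and nearly symmetric objectives [WMS20, MZ24]. Controllability results [KBL+22] cover generic objectives, but give neither polynomial depth nor instance-independent angles.

We write $\langle\cdot\rangle_{\boldsymbol\gamma,\boldsymbol\beta}$ for the expectation over the measurement, and $\mathbb E_{\mathbf Y}$ for the expectation over $(\mathbf u,\mathbf W)$.

## 3 Main results

### 3.1 Strong recovery at polynomial depth

**Theorem 1 (Strong recovery).** *For each $q\ge3$ there is a constant $c_q$ with the following property. Let $\varepsilon\in(0,1]$ and $\lambda_n\ge n^{(q-2)/4+\varepsilon}$. Then there are depths $p_n\le n^{c_q/\varepsilon}$ and angles $\boldsymbol\gamma_n,\boldsymbol\beta_n\in\mathbb R^{p_n}$, depending only on $(n,q,\varepsilon,\lambda_n)$, such that*
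$$\lim_{n\to\infty}\mathbb E_{\mathbf Y}\langle\mathcal R^q\rangle_{\boldsymbol\gamma_n,\boldsymbol\beta_n}=1 .$$
*In particular, $|\mathcal R|\to1$ in probability.*

Section 4 outlines the argument, and Appendices A–D give the proof.

**Remark 3.1 (The schedule).** For any fixed target overlap below 1, the construction is explicit apart from one frequency drawn uniformly from an interval. Averaging over that frequency shows that deterministic angles exist.

**Remark 3.2 (Optimized angles).** The cost is $\lambda_nn\mathcal R^q$ plus a noise term whose maximum modulus has expectation $O(n)$. So our schedule has approximation ratio $1-o(1)$. It follows that angles maximizing $\langle C\rangle$ at depth $p_n$ also achieve strong recovery.

**Comparison with classical local dynamics.** For $q=3$, uninterrupted high-temperature Langevin dynamics stays uninformative for all polynomial times when $\lambda_n=o(\sqrt{n/\log n})$ [Kho27]. The algorithms of [DS26] overcome this with extra memory and a restart. The QAOA needs only one unitary evolution of its $n$ qubits.

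### 3.2 Polynomial depth is necessary

**Theorem 2 (Depth lower bound).** *For all $n,p,\lambda_n$ and all real angles independent of the instance,*
$$\big(\mathbb E_{\mathbf Y}\langle\mathcal R^2\rangle_{\boldsymbol\gamma,\boldsymbol\beta}\big)^{1/2}\le \frac2{\sqrt n}+O_q\Big(\frac{p^2\lambda_n}{n^{(q-2)/2}}\Big).$$

The proof is in Appendix E. The angles may grow with $n$ at any rate.

**Corollary 3.3.** *If $\lambda_n=n^a$ with $(q-2)/4<a<(q-2)/2$, then the depth required for weak or strong recovery with instance-independent angles is $n^{\Theta(1)}$.*

## 4 Sketch of technical contributions

**Proof sketch for Theorem 1.** Call the number of qubits in state $|-\rangle$ the *level*. For even $q$, the part of $C$ that preserves the level is a Kikuchi matrix on each level; for this viewpoint see [SOKB24, BFK+26]. Mixer rotations can isolate that part. For odd $q$ it vanishes, and we replace it by a sum of commutators in which the largest noise terms cancel.

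In both cases we obtain an operator $K$ that has an isolated top eigenvector on every level up to almost $\sqrt n$. This eigenvector is close to a Dicke state aligned with $\mathbf u$. We move from each such eigenvector to the next with a drive of slowly increasing frequency, as in quantum ladder climbing [MFZ04]. Three difficulties arise.

1. The resonances must occur in the right order, although the noise can shift them by more than their spacing. A double-commutator identity shows that the order is preserved.
2. The drive and $K$ contain the same noise, so the transition amplitudes might cancel. Related correlations are handled in [Has20] by perturbing the guiding state and using anti-concentration, and in [SOKB24] by splitting the data. The QAOA can do neither. We instead treat each amplitude as an analytic function of the noise strength and count its zeros.
3. The top of the ladder has overlap only about $n^{-1/4}$. We amplify it with boundedly many further steps, controlling the noise through the Fourier degree of the state as a function of $\mathbf u$.

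**Proof sketch for Theorem 2.** A hybrid argument [BBBV97] compares the circuits with and without signal, but its error grows with $|\gamma_t|$. We store the noise in a quantum register and pass to its Fourier basis, following the idea of [Zha19]. A large angle then leaves a record from which the signal phase can be estimated and removed. What remains does not depend on the size of the angles.

## 5 Discussion

The constant-depth analogy between the QAOA and power iteration breaks down at polynomial depth. Our result does not give a speedup over spectral methods, and it does not decide whether the QAOA can go below $n^{(q-2)/4}$. An efficiently computable schedule with a smaller exponent would solve a problem believed to be classically hard.

The depth exponent in Theorem 1 is unoptimized and far from that in Theorem 2. It remains to find the optimal depth, to remove the factor $n^\varepsilon$, and to decide whether a monotone annealing schedule can do as well.

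## Appendix A. Proof of Theorem 1

Throughout, $n$ is large. Unless stated otherwise, $c>0$ and implied constants depend only on $q$. We write $(\ell)_k=\ell(\ell-1)\cdots(\ell-k+1)$ and set
$$\eta=\varepsilon/q,\qquad\delta=n^{-\eta},\qquad L=\lfloor n^{1/2-\eta}\rfloor,\qquad \Lambda=\frac{\lambda_n}{n^{(q-2)/4}}\ge n^{3\eta},\qquad\mu=\frac{\lambda_n}{n^{(q-2)/2}}.$$
Then
$$C=\mu x^q+V,\qquad x=n^{-1/2}\sum_ju_jZ_j=\sqrt n\,\mathcal R,\qquad V(\mathbf z)=n^{-(q-1)/2}\langle\mathbf W,\mathbf z^{\otimes q}\rangle .$$

Let $a_j=|+\rangle\langle-|$ on qubit $j$, so that $Z_j=a_j+a_j^\dagger$. *Level* $\ell$ is the eigenspace of $N=\sum_ja_j^\dagger a_j=(n-B)/2$ with eigenvalue $\ell$. It contains the Dicke state
$$|D_\ell\rangle=\binom n\ell^{-1/2}\sum_{|I|=\ell}u_IZ_I|s\rangle,\qquad u_I=\prod_{j\in I}u_j,\quad Z_I=\prod_{j\in I}Z_j .$$

Write $H=C/\mu=\sum_{k=-q}^qH_k$, where $H_k$ raises the level by $k$. Define a level-preserving Hermitian operator $K$, a step $d$ and a degree $\nu\ge2$ by
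$$(K,d,\nu)=\begin{cases}(H_0,\ 2,\ q/2),&q\text{ even},\\[2pt] \big(\sum_{k>0}[H_{-k},H_k],\ 1,\ q-1\big),&q\text{ odd}.\end{cases}$$
Adding a scalar to $K$ changes only global phases, so in the analysis we normalize $K|s\rangle=0$. Let $E_\ell$ and $\phi_\ell$ be the top eigenvalue and unit eigenvector of $K$ on level $\ell$.

**Proposition A.1 (The ladder).** *There is a polynomial $P(\ell)=\sum_{k=1}^\nu P_k\,(\ell)_k$, with all $P_k>0$ depending only on $q$, such that with probability $1-o(1)$ the following hold for all $1\le\ell\le L-2$.*

*(a) $E_\ell=P(\ell)+O(\delta\ell^{\nu-1})$, and the other eigenvalues on level $\ell$ are at most $E_\ell-c\ell^{\nu-1}$. Up to a phase, $\|\phi_\ell-D_\ell\|=O(\delta)$. On any fixed level, every eigenvalue is within $o(1)$ of $P(\mathbb Z_{\ge0})$.*

*(b) $E_{\ell+1}-2E_\ell+E_{\ell-1}\ge(1-O(\delta))\,[P(\ell+1)-2P(\ell)+P(\ell-1)]$.*

*(c) $|\langle\phi_{\ell+d}|H_d|\phi_\ell\rangle|\ge n^{-O(1/\varepsilon)}$. Moreover, for fixed $k$ and $\ell_0=q+k(q-2)$, the $k$-fold commutator $A^{(0)}=[H_{q-2},\dots,[H_{q-2},H_q]\dots]$ satisfies $|\langle\phi_{\ell_0}|A^{(0)}|s\rangle|\ge n^{-O_k(1/\varepsilon)}$.*

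**Proposition A.2 (Climbing).** *There are a random schedule of depth $n^{O(1/\varepsilon)}$, independent of the instance, and deterministic probability weights $\pi_\ell=O(1/L)$ supported on $\ell\le L/2$, with the following property. With probability $1-o(1)$ over the instance, the output state averaged over the schedule is within $o(1)$ of $\sum_\ell\pi_\ell|D_\ell\rangle\langle D_\ell|$ in trace norm.*

For $\alpha$ in the complex unit disc, define the product state
$$|\alpha\rangle=\bigotimes_j\Big(\sqrt{1-|\alpha|^2L/n}\;|+\rangle+u_j\alpha\sqrt{L/n}\;|-\rangle\Big).$$

**Proposition A.3 (Amplification).** *For each $\sigma>0$ there is a deterministic schedule, of depth bounded in $n$, whose unitary $U$ satisfies $\liminf_n\mathbb E_{\mathbf Y}\langle\alpha|U^\dagger\mathcal R^qU|\alpha\rangle\ge1-\sigma$ whenever $|\mathrm{Re}\,\alpha|\ge\sigma$.*

These are proved in Appendices B, C and D. We now deduce the theorem.

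Let $\alpha$ be uniform on the disc. Averaging over $\arg\alpha$ turns $|\alpha\rangle\langle\alpha|$ into a mixture of Dicke states with $\mathrm{Binom}(n,|\alpha|^2L/n)$ weights. Since $|\alpha|^2$ is uniform on $[0,1]$, a level $\ell\le L/2$ receives total weight
$$\frac{n}{L(n+1)}\;\mathbb P\big(\mathrm{Beta}(\ell+1,n-\ell+1)\le L/n\big)\ge\frac1{3L},$$
by Markov's inequality. Therefore
$$\sum_\ell\pi_\ell|D_\ell\rangle\langle D_\ell|\preceq O(1)\,\mathbb E_\alpha|\alpha\rangle\langle\alpha| .$$

Run the schedule of Proposition A.2 and then that of Proposition A.3. Because $1-\mathcal R^q\ge0$, this inequality and Fatou's lemma give $\mathbb E\langle1-\mathcal R^q\rangle\le O(\sigma)+o(1)$. Some realization of the random schedule does at least as well as the average. Letting $\sigma\to0$ sufficiently slowly proves Theorem 1. ∎

## Appendix B. Proof of Proposition A.1

Conjugation by $\prod_{j:u_j=-1}X_j$ fixes $B$ and $|s\rangle$ and preserves the law of the noise. So we may assume $\mathbf u=\mathbf 1$. Put
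$$v=\mathbf 1/\sqrt n,\qquad b=n^{-1/2}\sum_ja_j,\qquad M=N-b^\dagger b .$$

Write $\mathbf W=\rho_*\boldsymbol\Omega$ with $\|\boldsymbol\Omega\|^2=n^q$. The radius $\rho_*$ is independent of $\boldsymbol\Omega$, has density at most $n^{q/2}$, and tends to 1 in probability. Let $H(\rho)$ and $K(\rho)$ be the operators built from the noise $\rho\boldsymbol\Omega$. They are polynomials in $\rho\in\mathbb C$. Cauchy–Schwarz gives $\|H(\rho)\|\le n^q$ for $|\rho|\le n^\eta$.

### B.1 Normal-ordered operators

For an $n^{k'}\times n^k$ matrix $T$, let
$$\mathrm{Op}(T)=\sum T_{i_1\dots i_{k'},\,j_1\dots j_k}\,a^\dagger_{i_1}\cdots a^\dagger_{i_{k'}}a_{j_1}\cdots a_{j_k}.$$
Rows or columns with a repeated index contribute nothing, and deleting them does not increase $\|T\|$.

Identify level $\ell$ isometrically with the symmetric tensors in $(\mathbb C^n)^{\otimes\ell}$ that vanish at repeated indices. For $k'=k$ we then have
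$$\langle\psi'|\mathrm{Op}(T)|\psi\rangle=(\ell)_k\,\langle\psi',(T\otimes I)\psi\rangle .\tag{B.1}$$

On $(\mathbb C^n)^{\otimes k}$, let $Q_r$ project onto the tensors with exactly $r$ factors in $v^\perp$ and the others along $v$. Set $\theta_k=1$ for $k\le\nu$ and $\theta_{\nu+1}=1/L$. For $1\le k\le\nu+1$, call an $n^k\times n^k$ matrix $T$ *small* if $\|T\|\le\delta\theta_k$ and, when $k\ge\nu$,
$$\|Q_1TQ_0\|,\ \|Q_0TQ_1\|\le\delta\theta_kL^{-1/2},\qquad\|Q_0TQ_0\|\le\delta\theta_kL^{-1}.$$

**Lemma B.1.** *If $T$ is small and $1\le\ell\le L$, then on level $\ell$,*
$$\|(1+M)^{-1/2}\,\mathrm{Op}(T)\,(1+M)^{-1/2}\|=O(\delta\ell^{\nu-1}).$$

*Proof.* For $k<\nu$ this follows from (B.1). Let $k\ge\nu$. In the space of all symmetric tensors, write $\psi=\sum_j\psi_j$, where $\psi_j$ has exactly $j$ factors in $v^\perp$. By (B.1), $\langle\psi|M|\psi\rangle=\sum_jj\|\psi_j\|^2$. By symmetry,
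$$\|(Q_r\otimes I)\psi_j\|^2\le\binom kr(j/\ell)^r\|\psi_j\|^2 .$$
Only pairs with $|j-j'|\le k$ contribute to (B.1). The contribution of $(j,j',r,r')$ is at most a constant times
$$\ell^k\,\|Q_{r'}TQ_r\|\,\big(\max(j,j')/\ell\big)^{(r+r')/2}\,\|\psi'_{j'}\|\|\psi_j\| .$$
In each of the cases $r+r'=0$, $r+r'=1$ and $r+r'\ge2$, this is at most $\delta\ell^{\nu-1}(1+\max(j,j'))\|\psi'_{j'}\|\|\psi_j\|$. Sum and apply Cauchy–Schwarz. ∎

### B.2 The expansion of $K$

**Lemma B.2.** *There are $P_1,\dots,P_\nu>0$ such that, with probability $1-o(1)$ over $\boldsymbol\Omega$, for all complex $|\rho|\le n^\eta$,*
$$K(\rho)=\bar K+\sum_{k=1}^{\nu+1}\mathrm{Op}(T_k(\rho)),\qquad\bar K=\sum_{k=1}^\nu P_k\,b^{\dagger k}b^k,$$
*and every $T_k(\rho)$ is small.*

*Proof.* Let $m_kn^{(q-k)/2}$ count the $q$-tuples whose indices of odd multiplicity form a given $k$-set. For $k\le q$ with $k\equiv q\pmod 2$, the number $m_k$ equals a positive constant plus $O(1/n)$. Summing over sets of these sizes,
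$$H=\sum_Ic_IZ_I,\qquad c_I=m_{|I|}\,n^{-|I|/2}+\Lambda^{-1}\sqrt{m_{|I|}}\;n^{-|I|/4}g_I,\tag{B.2}$$
with independent standard Gaussians $g_I$.

Since $\rho_*\ge1/2$ with high probability, it suffices to treat the noise $\rho\mathbf W$ for $|\rho|\le2n^\eta$. Each factor $g_I$ then comes with $|\rho|/\Lambda\le2\delta^2$. We drop these factors, and write $\lesssim$ for a bound in expectation up to powers of $\log n$. By Markov's inequality, it is enough to prove the smallness bounds for the random terms with $\lesssim$ and without $\delta$. A deterministic remainder of norm $O(1/n)$ is small, since $1/n\le\delta^2L^{-2}$.

We use the matrix Gaussian series bound [Tro15, Theorem 4.1.1] in the following form. For matrices $A_i$ of dimensions polynomial in $n$,
$$\mathbb E\Big\|\sum_i g_iA_i\Big\|^2=O(\log n)\max\Big(\Big\|\sum_i A_iA_i^\dagger\Big\|,\Big\|\sum_i A_i^\dagger A_i\Big\|\Big).\tag{B.3}$$

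Each matrix below is a sum over assignments of distinct indices to a bounded number $r$ of positions. Colour $[n]$ uniformly at random with $r$ colours, and keep the assignments in which position $i$ has colour $i$ for every $i$. The original matrix is $r^r$ times the average of these restricted matrices. By convexity, we may bound the random terms for a fixed colouring. Different positions then range over disjoint sets.

**Even $q$.** Up to the factor $k!^{-2}$, the $k$-body matrix of $H_0$ has entry $c_{I_+\cup I_-}$ at disjoint $k$-tuples $I_+,I_-$. After deleting rows and columns with repeated indices, its signal part differs from a fixed positive multiple of $Q_0$ by a matrix with absolute row and column sums $O(1/n)$. Since $\mathrm{Op}(Q_0)=b^{\dagger k}b^k$, this defines $P_k$.

The coloured noise part has independent entries of variance $O(n^{-k})$, so its norm is $\lesssim1$. Also $Q_0$ has rank one and $Q_1$ has rank at most $kn$. Hence any matrix with centred, uncorrelated entries of variance $O(n^{-k})$ satisfies
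$$\|Q_0TQ_0\|,\ \|Q_1TQ_0\|,\ \|Q_0TQ_1\|\lesssim n^{(1-k)/2}\le\theta_k/L\qquad(k\ge\nu).\tag{B.4}$$
This completes the even case.

**Odd $q$.** Let $\mathrm{Sg}$ be the linear functional $\zeta^k\mapsto\mathrm{sign}(k)$ on Laurent polynomials, and let $Z_j(\zeta)=\zeta a_j^\dagger+\zeta^{-1}a_j$. Then $K=\sum_k\mathrm{sign}(k)H_{-k}H_k$ is the level-preserving part of
$$\mathrm{Sg}\sum_{I,J}c_Ic_J\,Z_IZ_J(\zeta).$$
At a shared site, $Z_jZ_j(\zeta)=\zeta+(\zeta^{-1}-\zeta)a_j^\dagger a_j$. So a term of the expansion is specified by splittings
$$I\setminus J=I_+\sqcup I_-,\qquad J\setminus I=J_+\sqcup J_-,\qquad I\cap J=F\sqcup F' .$$
Denote their sizes by $i_\pm$, $j_\pm$, $f=|F|$ and $h=|F'|$. Level preservation means $\kappa:=j_+-j_-=i_--i_+$.

Exchanging $I$ and $J$ leaves the operator unchanged and reverses $\kappa$. After averaging over this exchange, the term is
$$w\,c_Ic_J\,a^\dagger_{I_+\cup J_+\cup F}\;a_{I_-\cup J_-\cup F},\qquad w=\tfrac12\,\mathrm{Sg}\big[(\zeta^\kappa+\zeta^{-\kappa})\,\zeta^h(\zeta^{-1}-\zeta)^f\big].$$
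The integer $\kappa+h+f$ is odd, since it has the parity of $|J|$. If all exponents of a Laurent polynomial have the same sign, then $\mathrm{Sg}$ returns that sign times its value at 1. This gives three facts:

- **(W1)** $w=0$ unless $|\kappa|<h+f$.
- **(W2)** If $f=0$ and $|\kappa|<h$, then $w=1$.
- **(W3)** If $\kappa=0$ and $f\ge1$, then $w=0$ unless $h<f$.

Fix sizes with $w\ne0$. They contribute a $k$-body matrix that is block diagonal in $F$, where
$$k=i_++j_++f=\tfrac12(|I|+|J|)-h .$$
Thus $k\le q=\nu+1$, and equality forces $h=0$ and $f\ge1$. The terms with $k=0$ are the scalar we removed. We expand $c_Ic_J$ using (B.2).

*Signal times signal.* After summing over $F'$, the entries are $O(n^{-k})$. If $f\ge1$, the absolute row and column sums are $O(n^{-f})$. If $f=0$, then by (W2) we obtain a positive multiple of $Q_0$ and an $O(1/n)$ remainder, as in the even case. These multiples add up to $P_k$. The choice $h=1$, $\kappa=f=0$ shows that $P_k>0$ for every $1\le k\le q-1$.

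*Signal times noise.* By symmetry, let $J$ carry the noise. Each block is the tensor product of an all-ones matrix and a Gaussian matrix with entries of variance at most $n^h$. By (B.3) and (W1),
$$\|T\|\lesssim n^{-|I|/2-|J|/4}\,n^{(i_++i_-+h+\max(j_+,j_-))/2}=n^{-f/2+(|\kappa|-h-f)/4}\le\theta_kL^{-1/2}.$$
Next, $\langle v^{\otimes k},Tv^{\otimes k}\rangle$ is a sum of at most $n^{|J|}$ independent Gaussians, with coefficients $O(n^{-k+i_++i_--|I|/2-|J|/4})$. So it is $\lesssim n^{-|J|/4-f}$. If $f\ge1$, this is at most $L^{-2}$. If $f=0$ and $k\ge\nu$, then $k=\nu$ and $|J|=q$, so it is at most $L^{-1}$.

*Noise times noise, $I\ne J$.* For a fixed colouring the families $(g_I)$ and $(g_J)$ are independent, because they use different sets of colours. Up to a bounded factor, each block equals
$$n^{-(k+h)/2}\sum_{F'}G_{F'}\otimes G'_{F'} .$$
Here the $G_{F'}$ and $G'_{F'}$ are independent standard Gaussian matrices, of sizes at most $n^{i_+}\times n^{i_-}$ and $n^{j_+}\times n^{j_-}$. Condition on $G'$. The variance parameter of the sum in (B.3) is at most the maximum over blocks of
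$$\max\Big(n^{i_-}\Big\|\sum_{F'}G'_{F'}G'^{\top}_{F'}\Big\|,\ n^{i_+}\Big\|\sum_{F'}G'^{\top}_{F'}G'_{F'}\Big\|\Big).$$
By (B.3) again, the two norms are $\lesssim n^{\max(j_+,\,j_-+h)}$ and $\lesssim n^{\max(j_-,\,j_++h)}$, simultaneously over the blocks. The parameter is therefore $\lesssim n^{k-f+\max(h,|\kappa|)}$. With (W1) this gives
$$\|T\|\lesssim n^{\max(-f,\ |\kappa|-h-f)/2}\le n^{-\min(f,1)/2}\le\theta_k .$$
The entries are centred and uncorrelated with variance $O(n^{-k})$, so (B.4) supplies the remaining bounds.

*Noise times noise, $I=J$.* Here $k=f\ge1$ and $\kappa=0$. The matrix is diagonal, with norm $\lesssim n^{(h-f)/2}$. By (W3) this is at most $n^{-1/2}\le L^{-1}$. For $k=\nu+1$ it equals $n^{-q/2}\le L^{-2}$. ∎

### B.3 Proof of part (a)

The operator $\sqrt n\,b^\dagger$ is the total spin raising operator. Level $\ell$ therefore splits into sectors $j=0,\dots,\ell$ of total spin $n/2-j$, and $b,b^\dagger$ preserve $j$. Sector 0 is spanned by $D_\ell$. On sector $j$,
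$$b^\dagger b=t_j(\ell):=(\ell-j)\Big(1-\frac{\ell+j-1}n\Big),\qquad\bar K=\bar K_j(\ell):=\sum_kP_k\prod_{i=0}^{k-1}t_j(\ell-i).$$
Since $\ell^2/n\le\delta$, on this sector $M=j+O(\delta)$ and $\bar K=P(\ell-j)+O(\delta\ell^{\nu-1})$. The polynomial $P$ is convex on $\mathbb Z_{\ge0}$ and vanishes at 0, so
$$P(\ell)-P(\ell-j)\ge jP(\ell)/\ell\ge cj\ell^{\nu-1}.$$
For real $\rho$, Lemmas B.1 and B.2 give
$$\pm(K(\rho)-\bar K)\preceq O(\delta\ell^{\nu-1})(1+M).$$
The eigenvalue statements follow from the min-max principle.

On the circle $|z-P(\ell)|=\frac c2\ell^{\nu-1}$ we have $\|(1+M)^{1/2}(z-\bar K)^{-1}(1+M)^{1/2}\|=O(\ell^{1-\nu})$. By Lemma B.1, the Neumann series for $(z-K(\rho))^{-1}$ converges with ratio $O(\delta)$. Integrating around the circle gives a spectral projector $\Pi_\ell(\rho)$, analytic in $\rho$, with
$$\big\|\Pi_\ell(\rho)-|D_\ell\rangle\langle D_\ell|\big\|=O(\delta)\qquad(|\rho|\le n^\eta).\tag{B.5}$$
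At $\rho=\rho_*$ this projector is $|\phi_\ell\rangle\langle\phi_\ell|$. ∎

### B.4 Proof of part (b)

Write $\nabla E_\ell=E_{\ell+1}-E_\ell$ and $\nabla^2E_\ell=\nabla E_\ell-\nabla E_{\ell-1}$, and likewise for $P$. Let $\phi=\phi_\ell$. The variational principle on levels $\ell\pm1$, together with $[b,b^\dagger]=1-2N/n$, gives
$$\begin{aligned}\langle\phi|[b,[K,b^\dagger]]|\phi\rangle&=\langle b^\dagger\phi|K-E_\ell|b^\dagger\phi\rangle+\langle b\phi|K-E_\ell|b\phi\rangle\\&\le\nabla^2E_\ell\,\|b\phi\|^2+(1-2\ell/n)\,\nabla E_\ell .\end{aligned}\tag{B.6}$$
We evaluate the left side using Lemma B.2.

For distinct $j_1,\dots,j_k$,
$$[a_{j_1}\cdots a_{j_k},b^\dagger]=n^{-1/2}\sum_r\Big(\prod_{r'\ne r}a_{j_{r'}}-2a^\dagger_{j_r}a_{j_1}\cdots a_{j_k}\Big).$$
Hence $[\mathrm{Op}(T),b^\dagger]=\mathrm{Op}(T')+n^{-1/2}\mathrm{Op}(T'')$. Each summand of $T'$ contracts a column index of $T$ with $v$. Each summand of $T''$ copies a column index into the row, so it is block diagonal with blocks that are multiples of submatrices of $T$. Both matrices therefore have norm $O(\|T\|)$.

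Apply the adjoint rule for the commutator with $b$, and then use (B.1). For small $T$, on level $\ell$,
$$\|[b,[\mathrm{Op}(T),b^\dagger]]\|=O(\|T\|)\big(\ell^{k-1}+\ell^k/\sqrt n+\ell^{k+1}/n\big)=O(\delta\ell^{\nu-1}).$$

On sector $j$, the operator $[b,[\bar K,b^\dagger]]$ equals
$$t_j(\ell+1)\big(\bar K_j(\ell+1)-\bar K_j(\ell)\big)-t_j(\ell)\big(\bar K_j(\ell)-\bar K_j(\ell-1)\big).$$
The coefficient of $n^{-r}$ here is a polynomial in $(\ell,j)$ of degree at most $\nu-1+r$. So this operator has norm $O(\ell^{\nu-1})$. On $D_\ell$ its value is $\ell\,\nabla^2P(\ell)+\nabla P(\ell)+O(\ell^\nu/n)$.

By part (a), $\|\phi-D_\ell\|=O(\delta)$ and $\nabla E_\ell=\nabla P(\ell)+O(\delta\ell^{\nu-1})$. Also $\nabla^2P(\ell)\ge c\ell^{\nu-2}$. Substituting into (B.6),
$$\nabla^2E_\ell\,\|b\phi\|^2\ge(1-O(\delta))\,\ell\,\nabla^2P(\ell)>0 .$$
Since $\|b\phi\|^2\le\ell$, part (b) follows. ∎

### B.5 Proof of part (c)

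Fix $\boldsymbol\Omega$ as in Lemma B.2, and define
$$f(\rho)=\langle D_{\ell+d}|\,\Pi_{\ell+d}(\rho)\,H_d(\rho)\,\Pi_\ell(\rho)\,|D_\ell\rangle .$$
Then $|f(\rho_*)|\le|\langle\phi_{\ell+d}|H_d|\phi_\ell\rangle|$. Define $f$ in the same way for $A^{(0)}$, between levels $0$ and $\ell_0$.

The operator $K(0)$ commutes with qubit permutations, so each $D_\ell$ is an eigenvector. By (B.5), $\Pi_\ell(0)$ fixes it. In the first case this gives
$$f(0)=\langle D_{\ell+d}|(b+b^\dagger)^q|D_\ell\rangle\ge1,$$
because all terms are nonnegative and $t_0\ge1$ on positive levels.

For $A^{(0)}$, note that on Dicke states of bounded level, $b$ converges to a canonical annihilation operator. In this limit $H_q(0)=b^{\dagger q}$ and $H_{q-2}(0)=q\,b^{\dagger(q-1)}b+\binom q2b^{\dagger(q-2)}$. Thus $[H_{q-2}(0),b^{\dagger m}]=qm\,b^{\dagger(m+q-2)}$, and $f(0)$ has a positive limit.

In both cases there is a constant $a$, independent of $\varepsilon$, such that $|f(0)|\ge n^{-a}$ and $|f|\le n^a$ on $|\rho|\le n^\eta$. By Jensen's formula, $f$ has at most $4a/\eta$ zeros in the disc of radius $R=n^{\eta/2}$.

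Divide $f$ by the Blaschke product of these zeros in that disc. The quotient $g$ has no zeros there, and satisfies $|g|\le n^a$ and $|g(0)|\ge n^{-a}$. Harnack's inequality for $a\log n-\log|g|$ gives $|g|\ge n^{-5a}$ on $|\rho|\le R/2$. The Blaschke factor of a zero $z$ has modulus at least $|\rho-z|/2R$. Therefore
$$|f(\rho)|\ge n^{-5a}\big(n^{-q}/2R\big)^{4a/\eta}=n^{-O(1/\varepsilon)}$$
for every $\rho\in[0,2]$ at distance at least $n^{-q}$ from the zeros.

There are at most $L$ functions $f$ to consider. So $\rho_*$ lies within $n^{-q}$ of one of their zeros with probability $O(L\eta^{-1}n^{-q}n^{q/2})=o(1)$. ∎

## Appendix C. Proof of Proposition A.2

### C.1 Implementing a frequency sweep

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Write $\chi(y)=\int\hat\chi(t)e^{ity}dt$. Let $A$ be $H_d$ or $A^{(0)}$, and let $d_A$ be the amount by which it raises the level. Using a spectral filter in the manner of [HW05], define
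$$A_\omega=\int\hat\chi(t)\,e^{-int\omega}\,e^{intK}Ae^{-intK}\,dt,\qquad G(\omega)=K-\frac{\omega}{d_A}N+A_\omega+A_\omega^\dagger .$$
The matrix element of $A_\omega$ from $K$-energy $E$ to $K$-energy $E'$ is that of $A$ multiplied by $\chi(n(E'-E-\omega))$. A *sweep* is evolution under $G(\omega)$ while $\omega$ increases at constant speed.

**Lemma C.1.** *Consider a sweep of duration $T$ over polynomially bounded frequencies. There is one schedule of depth $\mathrm{poly}(n,T)$ that implements it, up to a phase and operator-norm error $1/n$, on every instance with $\|H\|\le n^q$.*

*Proof.* We use standard product formulas, as in [Llo95]. Call a Hermitian operator $G$ of polynomial norm *accessible* if $e^{-itG}$ can be approximated within $\sigma$, up to a phase, by $\mathrm{poly}(n,|t|,1/\sigma)$ QAOA gates with instance-independent angles. Call a general operator accessible if its real and imaginary parts are. Both $N$ and $H$ are accessible.

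Accessibility is preserved by polynomial-size linear combinations, by Trotter's formula. It is preserved by commutators, because
$$e^{-i\tau G}e^{-i\tau G'}e^{i\tau G}e^{i\tau G'}=e^{-\tau^2[G,G']}+O\big(\tau^3(\|G\|+\|G'\|)^3\big).$$
It is also preserved under conjugation by $e^{itG}$ with $G$ accessible, at cost polynomial in $|t|$.

Now $H_k$ is the average of $e^{-ik\theta}e^{i\theta N}He^{-i\theta N}$ over $2q+1$ equally spaced angles $\theta$. Hence $H_k$, $K$ and $A$ are accessible. Since $\hat\chi$ is a Schwartz function, a Riemann sum with $\mathrm{poly}(n,1/\sigma)$ terms approximates $A_\omega$ within $\sigma$. So $G(\omega)$ is accessible, uniformly in $\omega$.

Finally, the first two $\omega$-derivatives of $G$ have polynomial norm. The sweep is therefore approximated by $\mathrm{poly}(n,T)$ segments on which $\omega$ is constant. ∎

### C.2 The two sweeps

We use the following adiabatic theorem [JRS07, Theorem 3]. Let $G(t)$, $t\in[0,1]$, be a $C^2$ Hermitian family whose lowest eigenvalue is simple with gap at least $g$. Traversing the family in time $T$ carries the initial ground state to the final one, up to a phase and an error
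$$O(1/T)\cdot\max_t\Big(\frac{\|G'\|+\|G''\|}{g^2}+\frac{\|G'\|^2}{g^3}\Big).$$

**One transition.** Let $\ell'=\ell+d_A$, $\bar\omega=E_{\ell'}-E_\ell$ and $m=\langle\phi_{\ell'}|A|\phi_\ell\rangle$. Suppose that $\mathrm{span}\{\phi_\ell,\phi_{\ell'}\}$ is invariant under $G(\omega)$ throughout the *window* $|\omega-\bar\omega|\le1/n$. On this span the gap is
$$\sqrt{(\bar\omega-\omega)^2+4|m|^2\chi\big(n(\bar\omega-\omega)\big)^2}\ \ge\ \min\Big(\frac1{2n},\,2|m|\Big).$$
The lower eigenvector is $\phi_\ell$ at the start of the window and $\phi_{\ell'}$ at its end. By Proposition A.1(c), a suitable speed $n^{-O(1/\varepsilon)}$ carries one to the other with error at most $1/n$.

**Choice of $\ell_0$.** There are arbitrarily large $\ell_0\in q+(q-2)\mathbb N$ with $2P(\ell_0)\notin P(\mathbb Z_{\ge0})$. Otherwise, every large $\ell$ in this progression would satisfy $2P(\ell)=P(k_\ell)$ for an integer $k_\ell=2^{1/\nu}\ell+\mathrm{const}+o(1)$. The integers $k_{\ell+q-2}-k_\ell$ would then converge to the irrational number $(q-2)2^{1/\nu}$. Fix a sufficiently large such $\ell_0$, depending only on $q$.

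**First sweep.** Take $A=A^{(0)}$, and sweep over $[P(\ell_0)-c_0,\,P(\ell_0)+c_0]$ for a small constant $c_0$. The drive connects $|s\rangle$ only to level $\ell_0$, and connects $\phi_{\ell_0}$ only to levels $0$ and $2\ell_0$. By Proposition A.1(a) and the choice of $\ell_0$, the filter removes all these transitions except $|s\rangle\leftrightarrow\phi_{\ell_0}$. Outside the window of that transition, both states are eigenvectors of $G(\omega)$. So this sweep prepares $\phi_{\ell_0}$.

**Second sweep.** Take $A=H_d$. For $\ell\in\ell_0+d\mathbb Z$ put $\omega_\ell=E_{\ell+d}-E_\ell$, and let $\omega^0_\ell=P(\ell+d)-P(\ell)$. For $\ell_0\le\ell\le3L/4$, Proposition A.1(a) and (b) give
$$c\le(1-O(\delta))(\omega^0_\ell-\omega^0_{\ell-d})\le\omega_\ell-\omega_{\ell-d}\le O(\ell^{\nu-2}+\delta\ell^{\nu-1}).\tag{C.1}$$
The windows around the $\omega_\ell$ are thus disjoint and occur in increasing order.

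Consider transitions from $\phi_\ell$ to eigenvectors that are not top eigenvectors. Upward ones have frequency at most $\omega_\ell-c\ell^{\nu-1}$. Downward ones have frequency at least $\omega_{\ell-d}+c\ell^{\nu-1}$. By (C.1), and because $\ell_0$ is large, the filter removes all of them while
$$\omega\in[\omega_{\ell-d}-1/n,\ \omega_\ell+1/n].$$
Hence the invariance hypothesis holds in every window. Between its two adjacent windows, $\phi_\ell$ is an eigenvector of $G(\omega)$.

Start the sweep at $(\omega^0_{\ell_0-d}+\omega^0_{\ell_0})/2$, and stop at a frequency $\omega_*$ uniform on $[\omega^0_{L/4},\omega^0_{L/2}]$. If $\omega_*\in(\omega_{\ell-d}+1/n,\ \omega_\ell-1/n)$, the output is $D_\ell$ up to a phase and an error $O(L/n+\delta)$.

Let $\pi_\ell\propto\omega^0_\ell-\omega^0_{\ell-d}$ on $[L/4,L/2]\cap(\ell_0+d\mathbb Z)$. Then $\pi_\ell=O(1/L)$. Since $\omega_\ell=(1+O(\delta))\omega^0_\ell$, the interval for level $\ell$ lies in the range of $\omega_*$ for all but $o(L)$ of these levels. By the lower bound in (C.1), each such interval has probability at least $(1-o(1))\pi_\ell$. The law of the final level is therefore within $o(1)$ of $\pi$ in total variation. Lemma C.1 completes the proof. ∎

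## Appendix D. Proof of Proposition A.3

Implied constants in this appendix may depend on all parameters that are fixed as $n\to\infty$.

Let $\partial_jV=V|_{z_j=1}-V|_{z_j=-1}$. By (B.2), for each $\mathbf z$ the vector $(\partial_jV(\mathbf z))_j$ is centred Gaussian, with variances $O(1)$ and off-diagonal covariances $O(1/n)$. A chi-square tail bound and a union bound give, with probability $1-o(1)$,
$$\max_{\mathbf z}\sum_j(\partial_jV(\mathbf z))^2=O(n).\tag{D.1}$$

Fix any sequence of noise tensors satisfying (D.1). Regard a state as a function $\Psi(\mathbf u)=\sum_Iu_I\hat\Psi_I$ of the uniformly random signal, with norms taken in $L^2(\mathbf u)$. Its mean Fourier degree is
$$\mathcal E(\Psi)=\sum_I|I|\,\|\hat\Psi_I\|^2=\tfrac14\sum_j\mathbb E_{\mathbf u}\|\Psi(\mathbf u)-\Psi(\mathbf u^{(j)})\|^2,$$
where $\mathbf u^{(j)}$ is $\mathbf u$ with coordinate $j$ flipped.

**Lemma D.1.** *If the $O_j$ are Hermitian and do not depend on $\mathbf u$, and $\|\Psi\|=1$, then*
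$$\Big\|\sum_ju_jO_j\Psi\Big\|\le2\,\Big\|\sum_jO_j^2\Big\|^{1/2}\big(1+\mathcal E(\Psi)\big)^{1/2}.$$

*Proof.* The coefficient of $u_I$ is $\sum_{j\in I}O_j\hat\Psi_{I\setminus j}+\sum_{j\notin I}O_j\hat\Psi_{I\cup j}$. By Cauchy–Schwarz, the squared norms of the two sums are at most
$$|I|\sum_{j\in I}\|O_j\hat\Psi_{I\setminus j}\|^2\qquad\text{and}\qquad\Big\|\sum_jO_j^2\Big\|\sum_{j\notin I}\|\hat\Psi_{I\cup j}\|^2 .$$
Sum each bound over $I$. ∎

Let $y=n^{-1/2}\sum_ju_jY_j$, where $Y_j$ is the Pauli operator. A sequence of states is *focused at $\xi\in\mathbb R^2$ on scale $r\to\infty$* if it is within $o(1)$ of unit vectors $\Psi$ satisfying
$$\|(x-r\xi_1)\Psi\|+\|(y-r\xi_2)\Psi\|=o(r),\qquad\|(B/n-1)\Psi\|=o(1),\qquad\mathcal E(\Psi)=O(r^2).$$

The product state $|\alpha\rangle$ is focused at $(\mathrm{Re}\,\alpha,-\mathrm{Im}\,\alpha)$ on scale $r_0=2\sqrt L$. Indeed, $x$ and $y$ have variance at most 1, and $\mathcal E=\langle N\rangle=|\alpha|^2L$. A mixer $e^{-i\beta B}$ preserves focusing and rotates $\xi$ through the angle $2\beta$.

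**Lemma D.2.** *Let a state be focused at $\xi$ on scale $r\ge r_0$, and let $r\le r'\le\min(rn^{\varepsilon/4},\sqrt n)$. Fix $\tau\in\mathbb R$ and apply $e^{-i\gamma C}$ with $\gamma=\tau r'/(2q\mu r^{q-1})$.*

*(i) If $r'=r=o(\sqrt n)$, the result is focused at $(\xi_1,\ \xi_2+\tau\xi_1^{q-1})$ on scale $r$.*

*(ii) If $r\ll r'\ll\sqrt n$, it is focused at $(0,\ \tau\xi_1^{q-1})$ on scale $r'$.*

*(iii) If $r\ll r'=\sqrt n$, then $y/\sqrt n$ converges in mean square to $\sin(\tau\xi_1^{q-1})$.*

*Proof.* We treat the commuting factors $e^{-i\gamma\mu x^q}$ and $e^{-i\gamma V}$ in turn. For any diagonal unitary $U=e^{-iF}$,
$$U^\dagger Y_jU=Y_j\cos\partial_jF+X_j\sin\partial_jF,\qquad U^\dagger X_jU=X_j\cos\partial_jF-Y_j\sin\partial_jF,\tag{D.2}$$
and $U$ commutes with $x$.

*The signal factor.* Choose $h$ with bounded first and second derivatives such that $h(t)=t^q$ for $|t-\xi_1|\le1$. Since $x/r$ concentrates at $\xi_1$, replacing $\gamma\mu x^q$ by $F=\gamma\mu r^qh(x/r)$ changes the output by $o(1)$. Flipping $u_j$ changes $F$ by $O(r'/\sqrt n)$, so $\mathcal E(U\Psi)=O(r'^2)$.

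By Taylor's theorem,
$$\partial_jF=u_j\vartheta+O\Big(\frac{r'}{rn}\Big),\qquad\vartheta=\frac{\tau r'}{q\sqrt n}\,h'(x/r).$$
So (D.2) gives, in operator norm,
$$U^\dagger yU=y\cos\vartheta+(B/\sqrt n)\sin\vartheta+o(r').$$
Put $\vartheta_0=\tau\xi_1^{q-1}r'/\sqrt n$. Then $\|(\vartheta-\vartheta_0)\Psi\|=o(r'/\sqrt n)$. Both $y$ and $B/\sqrt n$ have norm $\sqrt n$, and hence
$$\big\|\big(y-r\xi_2\cos\vartheta_0-\sqrt n\sin\vartheta_0\big)U\Psi\big\|=o(r').\tag{D.3}$$
Also by (D.2), $B/n$ changes by $O(r'/\sqrt n)$ in operator norm.

*The noise factor.* We have $\mu r^{q-2}\ge n^{\varepsilon-(q-2)\eta/2}\ge n^{\varepsilon/2}$, so $\gamma=O(n^{-\varepsilon/4})$. The unitary $e^{-i\gamma V}$ does not depend on $\mathbf u$, so it preserves $\mathcal E$.

Let $O_j=e^{i\gamma V}Y_je^{-i\gamma V}-Y_j$. By (D.2), $O_j^2\preceq\gamma^2(\partial_jV)^2$, and (D.1) gives $\|\sum_jO_j^2\|=O(\gamma^2n)$. By Lemma D.1, this factor adds only $O(|\gamma|r')=o(r')$ to the error in (D.3). The same bound for $X_j$, with Cauchy–Schwarz, shows that $B/n$ changes by $O(|\gamma|)$ in operator norm. All three claims now follow from (D.3). ∎

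By (i), on scale $r_0$ we can realize every element of the group $\mathcal G$ generated by the rotations and the shears $\xi\mapsto(\xi_1,\xi_2+\tau\xi_1^{q-1})$. The next lemma uses the commutator method of Andersén and Lempert [AL92].

**Lemma D.3.** *For all $\sigma,\sigma'>0$ there are $\Phi\in\mathcal G$ and $S>0$ such that the first coordinate of $\Phi$ satisfies $\big||\Phi_1(\xi)|/S-1\big|\le\sigma'$ whenever $\|\xi\|\le1$ and $|\xi_1|\ge\sigma$.*

*Proof.* Call a polynomial $g(\xi)$ *attainable* if there are $k\ge1$ and a family $\Phi^{(t)}\in\mathcal G$, polynomial in $(t,\xi)$ together with its inverse, such that
$$\Phi^{(t)}=\mathrm{id}+t^k(-\partial_2g,\ \partial_1g)+O(t^{k+1}).$$
Reparametrization, inversion and composition show that the attainable polynomials form a vector space. Group commutators show that this space is closed under Poisson brackets.

Rotated shears give the $q$-th powers of all linear forms, and these span the forms of degree $q$. Since $\{\xi_1^m,\ \xi_1^{q-1}\xi_2\}=m\,\xi_1^{m+q-2}$, every $\xi_1^{q+j(q-2)}$ with $j\ge0$ is attainable.

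For attainable $g=g(\xi_1)$, the $m$-fold iterate of $\Phi^{(m^{-1/k})}$ is an Euler scheme with local error $o(1/m)$. It converges uniformly on compact sets to the shear $\xi\mapsto(\xi_1,\xi_2+g'(\xi_1))$. In particular, for any polynomial $R$ we may take
$$g'(\xi_1)=S\,\xi_1^{q-1}R\big(\xi_1^{2(q-2)}\big).$$
By the Weierstrass theorem, choose $R$ so that $|g'|/S$ is within $\sigma'/2$ of 1 on $\sigma\le|\xi_1|\le1$. Take $S$ large, approximate this shear in $\mathcal G$, and follow it by a quarter turn. ∎

To finish, let $m=\lceil2/\varepsilon\rceil$, and let $r_0<r_1<\dots<r_m=\sqrt n$ be a geometric progression. Its ratio diverges and is at most $n^{\varepsilon/4}$.

First realize $\Phi$ on scale $r_0$. Then apply Lemma D.2 from each scale to the next, following each cost step by the quarter turn $(\xi_1,\xi_2)\mapsto(\xi_2,-\xi_1)$. Use $\tau=S^{1-q}$ in the first step, $\tau=\pi/2$ in the last, and $\tau=1$ in between. The overlap converges in mean square to
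$$\sin\Big(\frac\pi2\big(\Phi_1(\xi)/S\big)^{(q-1)^m}\Big),\qquad\xi=(\mathrm{Re}\,\alpha,-\mathrm{Im}\,\alpha).$$
For small $\sigma'$ this value is close to $\pm1$, and the sign is $+$ when $q$ is odd. Its $q$-th power is then at least $1-\sigma$. The conclusion holds along every noise sequence satisfying (D.1), so it also holds after averaging over $\mathbf W$. ∎

## Appendix E. Proof of Theorem 2

We may assume that the angles are deterministic. Put $\mathbf T_{\mathbf z}=n^{-(q-1)/2}\mathbf z^{\otimes q}$ and $\mathbf S=\mu n^{-1/2}\mathbf u^{\otimes q}$, so that $C(\mathbf z)=\langle\mathbf W+\mathbf S,\mathbf T_{\mathbf z}\rangle$. Tensor norms below are Frobenius norms.

**Lemma E.1.** *If $\boldsymbol\Delta$ is a fixed sum of at most $k$ rank-one tensors, then $\mathbb E_{\mathbf u}\langle\boldsymbol\Delta,\mathbf u^{\otimes q}\rangle^2=O(k\|\boldsymbol\Delta\|^2)$.*

*Proof.* By the moment-cumulant formula, the expectation is a bounded linear combination of contractions of $\boldsymbol\Delta\otimes\boldsymbol\Delta$. There is one contraction for each partition of the $2q$ positions into even blocks, and indices within a block are set equal.

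Fix the indices of the blocks that meet both copies. In one copy, split every remaining block into two halves. The corresponding slice of $\boldsymbol\Delta$ becomes a square matrix of rank at most $k$, and the sum over these blocks is a partial sum of its diagonal. This is bounded by the nuclear norm, and hence by $\sqrt k$ times the norm of the slice. Do the same in the other copy, and apply Cauchy–Schwarz to the shared indices. ∎

**Purifying the noise.** Store $\mathbf W$ in an extra register whose wavefunction is the square root of the Gaussian density. Let $\Psi^{\mathbf u}_t$ be the joint state after $t$ steps. Let $\Psi_t$ be the same state with $\mathbf S=0$, which does not depend on $\mathbf u$.

Pass to the Fourier variable $\boldsymbol\Theta$ of the extra register. The initial wavefunction $g$ has $|g|^2$ equal to the density of $\mathcal N(0,I/4)$. The noise part of step $t$ translates $\boldsymbol\Theta$ by $\boldsymbol\tau_t(\mathbf z)=-\gamma_t\mathbf T_{\mathbf z}$. The signal part multiplies by $e^{i\langle\boldsymbol\tau_t(\mathbf z),\mathbf S\rangle}$.

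Let $\mathcal T_t$ be the set of the at most $2^{nt}$ sums $\sum_{i\le t}\boldsymbol\tau_i(\mathbf z_i)$, with $\mathcal T_0=\{0\}$. Let $\hat{\mathbf T}_t(\boldsymbol\Theta)$ be a point of $\mathcal T_t$ nearest to $\boldsymbol\Theta$. Define
$$\boldsymbol\Delta_t(\boldsymbol\Theta,\mathbf z)=\hat{\mathbf T}_t\big(\boldsymbol\Theta+\boldsymbol\tau_t(\mathbf z)\big)-\hat{\mathbf T}_{t-1}(\boldsymbol\Theta)-\boldsymbol\tau_t(\mathbf z).$$
This is a sum of at most $2p$ rank-one tensors, and it does not depend on $\mathbf u$.

**The size of $\boldsymbol\Delta_t$.** Set $r=4\sqrt{np}$. If $\mathbf T\in\mathcal T_t$ and $\boldsymbol\Theta\sim\mathcal N(\mathbf T,I/4)$, a union bound over the competing points gives
$$\mathbb P\big(\|\hat{\mathbf T}_t(\boldsymbol\Theta)-\mathbf T\|>r\big)\le2^{nt}e^{-r^2/2}.$$
Expanding over paths writes $\Psi_{t-1}$ as a combination of the $2^{nt}$ vectors
$$g\Big(\boldsymbol\Theta-\sum_{i<t}\boldsymbol\tau_i(\mathbf z_i)\Big)\,|\mathbf z_t\rangle,$$
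with coefficients of modulus at most 1. Apply the tail bound to each vector at times $t-1$ and $t$. By the triangle inequality, the restriction of $\Psi_{t-1}$ to $\{\|\boldsymbol\Delta_t\|>2r\}$ has norm at most
$$2^{np}\big(2\cdot2^{np}e^{-8np}\big)^{1/2}\le e^{-2np}.$$

**The hybrid argument.** Let $\Gamma_t$ be multiplication by $e^{i\langle\hat{\mathbf T}_t(\boldsymbol\Theta),\mathbf S\rangle}$. It acts only on the extra register, so it commutes with the mixers and with $\mathcal R$. Comparing the phases acquired in step $t$ gives, in $L^2(\mathbf u)$,
$$\|\Psi_t^{\mathbf u}-\Gamma_t\Psi_t\|\le\|\Psi^{\mathbf u}_{t-1}-\Gamma_{t-1}\Psi_{t-1}\|+\big\|\big(e^{i\langle\boldsymbol\Delta_t,\mathbf S\rangle}-1\big)\Psi_{t-1}\big\| .$$
By Lemma E.1, the last term is at most
$$O\big(\mu n^{-1/2}\sqrt p\;r\big)+2e^{-2np}=O(\mu p)+2e^{-2np}.$$

Since $\Psi_p$ is independent of $\mathbf u$, we have $\|\mathcal R\,\Gamma_p\Psi_p\|=n^{-1/2}$. Summing over $t$ yields
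$$\big(\mathbb E_{\mathbf Y}\langle\mathcal R^2\rangle_{\boldsymbol\gamma,\boldsymbol\beta}\big)^{1/2}=\|\mathcal R\Psi^{\mathbf u}_p\|\le n^{-1/2}+2pe^{-2np}+O(\mu p^2)\le 2n^{-1/2}+O(\mu p^2).$$
This proves Theorem 2. ∎
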